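# AdaStop revisited: a counterexample, a repair, and a short proof of family-wise error control

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaStop (Mathieu et al., 2024) is a group sequential permutation test for comparing agents whose scores are random. Its main theorem states that the family-wise error is at most $\alpha$, whatever the score distributions and the set of comparisons. We show that this statement is false. It fails for three Gaussian agents, and with the parameters of the original experiments the error can be arbitrarily close to 1. We then change the boundary of the test, keep everything else, and prove the claimed bound with no added assumption on the scores or the comparisons. The proof consists of one symmetry lemma and one chain of inequalities, and it covers sampled permutations. For a single comparison the two tests coincide, so the original theorem is proved in that case. The same lemma gives a weaker bound for the unmodified test with any number of agents.

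## 1 Introduction

Training a deep reinforcement learning agent is expensive, and the resulting score is random. An experimenter who compares several agents therefore wants to stop collecting scores early, with only a small risk of declaring a difference that does not exist. Mathieu et al. (2024) designed AdaStop for this purpose. Their Theorem 1, which we call the *published claim*, bounds by $\alpha$ the probability that any true hypothesis is rejected.

A small example shows a problem with this claim. Compare one agent with 64 others, all of whose scores are fair coin flips, using batches of 5 scores, 6 interims and $\alpha=0.05$. AdaStop then makes a false rejection with probability greater than $0.054$ at the first interim alone (Section 5.1).

**The published claim therefore cannot be proved as stated, and this paper does not prove it.** We refute it, and we give a short, self-contained proof of the same conclusion for a corrected boundary. We also prove guarantees that remain valid for the original boundary.

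Section 2 defines the problem and the scope of our results. Section 3 reviews earlier work and describes the published boundary. Section 4 gives the corrected boundary and the theorems, and Section 5 contains examples that can be checked by hand. Appendix A lists the notation. The main proof is in Appendix B, and the other proofs are in Appendices C and D.

## 2 Comparing agents with a controlled family-wise error

We first fix the model and the procedure, and then say what our results cover.

### 2.1 Definitions

There are $L$ **agents** and $K$ **interims**. At interim $i$, agent $l$ produces a **batch** of $N$ **scores** $X_{l,i,1},\dots,X_{l,i,N}$. All scores are independent, and those of agent $l$ follow an arbitrary law $P_l$ on $\mathbb R$. We write $X$ for the whole array, including scores that early stopping leaves unobserved.

A **comparison** is a pair $j=(l,l')$ of distinct agents, with null hypothesis $H_j:P_l=P_{l'}$. Let $\mathbf C_0$ be the set of comparisons to be made, and let $\mathbf I\subseteq\mathbf C_0$ be those whose hypothesis is true. The **family-wise error** is
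$$\mathrm{FWE}=\mathbb P(\text{some } H_j \text{ with } j\in\mathbf I \text{ is rejected}).$$
Mathieu et al. single out two designs: **all pairs**, and **one against all**, where agent 1 is compared with each of the others. A set of comparisons is a **matching** if no agent occurs in it twice.

For a nonempty set $\mathbf S$ of comparisons and an array $x$, the test statistic at interim $k$ is
$$T_k^{\mathbf S}(x)=\max_{j\in\mathbf S}T_k^j(x),\qquad T_k^{(l,l')}(x)=\Big|\sum_{i=1}^k\sum_{n=1}^N(x_{l,i,n}-x_{l',i,n})\Big|.$$

The following procedure is Algorithm 3 of Mathieu et al., with the boundary left as a parameter.

> **Algorithm 1: step-down test with boundary $\theta$.**
>
> Set $\mathbf C=\mathbf C_0$. For $k=1,\dots,K$, collect the $k$-th batches. Then, while $\mathbf C\ne\emptyset$ and $T_k^{\mathbf C}(X)>\theta_k(\mathbf C)$, choose $j\in\mathbf C$ maximizing $T_k^j(X)$, reject $H_j$, and remove $j$ from $\mathbf C$. Stop early if $\mathbf C$ becomes empty.

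### 2.2 Limitations

Our results concern the algorithm as it is written in the paper of Mathieu et al. We have not examined their software or their asymptotic theorem for two agents. The counterexamples refute a distribution-free guarantee. They do not show that any empirical ranking in that paper is wrong.

The corrected boundary is a maximum over subsets of comparisons, so it can be exponentially more costly to compute than the original. We make no claim about its power.

## 3 Permutation tests for several agents

This section credits the ideas that we use and then defines the published boundary.

### 3.1 Literature overview

**Permutation tests.** The validity of these tests rests on invariance under a group (Hoeffding, 1952). Hemerik and Goeman (2018) treat sampled permutations by conditioning on the orbit of the data. Our Lemma 1 is a sequential form of their argument. Southworth et al. (2009) show, for balanced permutations, that a test can be anti-conservative when the group structure is missing.

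**Step-down and closed testing.** Examining the first false rejection, with monotone critical values, is the argument of Romano and Wolf (2005) and Goeman and Solari (2010). Obtaining monotonicity from a maximum over subsets is a form of closed testing (Marcus et al., 1976). Petrondas and Gabriel (1983) applied closed testing to rerandomization tests of several treatments.

**Group sequential tests.** Mehta et al. (1994) constructed exact sequential permutation boundaries for two samples. Tang and Geller (1999) combined closed testing with interim analyses, and Burnett and Jaki (2024) do so for all pairs of Gaussian samples. The boundary rule below, and the splitting of the error by interim, are taken from Mathieu et al.

**Synchronized permutations.** Applying the same permutation to every pair of samples predates AdaStop. Cabassi et al. (2017, Sections 2.3–2.4) describe such a step-down test and attribute it to Solari and coauthors. We know of no earlier counterexample to the published claim.

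The repair thus combines standard ideas. Our contribution is to show that it is needed, to prove it briefly, and to bound the error of the test without it.

### 3.2 Building blocks

#### 3.2.1 Sequential boundaries

Fix $\alpha\in(0,1)$ and deterministic budgets $q_k\ge0$ such that
$$Q_k:=q_1+\dots+q_k\le k\alpha/K .$$
A *path* is a vector $t\in[0,\infty)^K$. Given finite lists of paths $\Lambda_1,\dots,\Lambda_K$, counted with multiplicity, define successively
$$b_k=\inf\Big\{b>0:\ \#\{t\in\Lambda_k:\ t_i\le b_i\text{ for all }i<k,\ t_k\ge b\}\le q_k|\Lambda_k|\Big\}.\tag{1}$$
A path is *alive at $k$* if $t_i\le b_i$ for all $i<k$. It *exits at $k$* if it is alive at $k$ and $t_k>b_k$.

The count in (1) is a nonincreasing, left-continuous step function of $b$. Hence
$$u>b_k\iff u>0\ \text{ and }\ \#\{t\in\Lambda_k\text{ alive at }k:\ t_k\ge u\}\le q_k|\Lambda_k|.\tag{2}$$
Taking $u$ just above $b_k$ gives
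$$\#\{t\in\Lambda_k:\ t\text{ exits at }k\}\le q_k|\Lambda_k|.\tag{3}$$

#### 3.2.2 Choice of permutations

The lists will be indexed by elements of a finite group $G$. Fix $k_0\in\{0,\dots,K\}$.

- For $k\le k_0$ the list is *exhaustive*: it has one path for each element of $G$.
- For $k>k_0$ the list is *sampled*: it has one path for each of $\mathrm{id},g_2,\dots,g_m$, where the $g_a$ are i.i.d. uniform on $G$ and independent of $X$.

We draw the $g_a$ once for all interims. Mathieu et al. do not specify this point. Our counterexamples use exhaustive lists and do not depend on it.

#### 3.2.3 The published boundary

Let $\sigma=(\sigma_1,\dots,\sigma_K)$ be a sequence of permutations of $\{1,\dots,2N\}$. For a comparison $j$, let $\sigma^j$ act on arrays by applying $\sigma_i$, at each interim $i$, to the concatenated batches of the two agents of $j$. The published boundary $B_k(\mathbf C)$ is given by (1) with the paths
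$$\Big(\max_{j\in\mathbf C}T_k^j(\sigma^jX)\Big)_{k\le K},\tag{4}$$
indexed by $\sigma$. AdaStop is Algorithm 1 with $\theta=B$.

If $\mathbf C$ is a matching, the maps $\sigma^j$, $j\in\mathbf C$, move disjoint sets of scores. As $\sigma$ varies, the products $g=\prod_{j\in\mathbf C}\sigma^j$ then form a group $D_{\mathbf C}$, and (4) equals $(T_k^{\mathbf C}(gX))_{k\le K}$. If two comparisons share an agent, (4) can assign one score to several agents at once, so it need not come from any rearrangement of $X$.

At the first interim, (4) depends on $\sigma$ only through a *split*: a choice of $N$ plus signs and $N$ minus signs for the $2N$ scores, up to a global sign. There are $M=\frac12\binom{2N}{N}$ splits, equally frequent in the exhaustive list. We call the split of the identity *trivial*. Mathieu et al. take $q_1=\lfloor\alpha M/K\rfloor/M$, and they enumerate all splits when $M$ is within their permutation budget, typically $10^4$.

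## 4 A corrected boundary for AdaStop

We make two changes to the boundary.

*Choice of the group.* View a nonempty set $\mathbf S$ of comparisons as a graph on the agents that occur in it. If $\mathbf S$ is a matching, let $G_{\mathbf S}=D_{\mathbf S}$. Otherwise, let $G_{\mathbf S}$ consist of all permutations of the scores of these agents that keep each score in its interim and in its connected component of $\mathbf S$. Let $b_k(\mathbf S)$ be given by (1) with the paths $(T_k^{\mathbf S}(gX))_{k\le K}$, indexed by $g\in G_{\mathbf S}$.

*Definition of the boundary.* Set
$$B_k^*(\mathbf C)=\max_{\emptyset\ne\mathbf S\subseteq\mathbf C}b_k(\mathbf S).\tag{5}$$

This quantity uses only the first $k$ batches of the agents occurring in $\mathbf C$. For a matching we have $b_k(\mathbf S)=B_k(\mathbf S)$. In particular, $B^*=B$ when there is a single comparison.

### 4.1 Theoretical guarantees

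With the boundary (5), the conclusion of the published claim holds in full.

**Theorem 1 (Strong control with the corrected boundary).** *For all $L$, $N$, $K$, $\alpha$ and $\mathbf C_0$, and all laws $P_1,\dots,P_L$, Algorithm 1 with $\theta=B^*$ satisfies $\mathrm{FWE}\le\alpha$.*

The proof is in Appendix B. It uses only the term $\mathbf S=\mathbf I$ of (5), so the maximum may be restricted to sets that can be the set of true hypotheses. For all pairs of four agents, there are 14 such nonempty sets.

With the published boundary, the conclusion fails even when every hypothesis is true.

**Theorem 2 (Failure of the published claim).** *Consider Algorithm 1 with $\theta=B$, an exhaustive first list, and $q_1=\lfloor\alpha M/K\rfloor/M$.*

1. *Fix $N,K,\alpha$ with $\alpha M\ge K$, and use either the all-pairs or the one-against-all design. There are laws $P^{(L)}$ on $\{-1,0,1\}$ such that, when all $L$ agents have law $P^{(L)}$, $\mathrm{FWE}\to1$ as $L\to\infty$.*
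2. *For three standard Gaussian agents in the one-against-all design, with $N=2$, $K=1$ and $\alpha=1/3$, we have $\mathrm{FWE}>\alpha$.*

The proof is in Appendix C. Part 1 covers the parameters $N=5$, $K=6$, $\alpha=0.05$ of the original MuJoCo experiments, for which $\alpha M=6.3$.

The unmodified test keeps the following guarantees.

**Theorem 3 (Guarantees for the published boundary).** *Consider Algorithm 1 with $\theta=B$.*

1. *If $\mathbf C_0$ is a single comparison, or a matching whose hypotheses are all true, then $\mathrm{FWE}\le\alpha$.*
2. *If the same permutations are used at every interim ($k_0=0$ or $k_0=K$), and $\mathbf I$ is a union of $\chi$ matchings, then $\mathrm{FWE}\le\chi(K+1)\alpha/2$.*

The proof is in Appendix D. Part 2 gives strong control at level $\alpha$ when $\mathbf C_0$ is a matching and $K=1$. In both standard designs one may take $\chi\le L$, by grouping the pairs $(l,l')$ according to $l+l'$ modulo $L$.

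## 5 Examples

We first work out the example of the introduction. We then locate the errors in the published proof, and show that the maximum in (5) cannot be dropped.

### 5.1 Toy example

Take the one-against-all design with $L=65$, $N=5$, $K=6$ and $\alpha=0.05$, so that $q_1=1/M=1/126$. Let all scores be uniform on $\{0,1\}$.

Suppose that at the first interim agent 1 scores five zeros and some other agent scores five ones. The trivial split gives 5. Any other split puts both signs on the second batch of each pair, and so gives at most 4. By (2), a hypothesis is rejected. The same holds with zeros and ones exchanged, because $x\mapsto1-x$ preserves every statistic. Therefore
$$\mathrm{FWE}\ge\frac{2}{32}\Big(1-\big(\tfrac{31}{32}\big)^{64}\Big)\ge\frac{1-e^{-2}}{16}>0.054 .$$

### 5.2 Comparison with the published proof

Take $N=2$. For four concatenated scores $z$, the three splits give the contrasts
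$$z_1+z_2-z_3-z_4,\qquad z_1-z_2+z_3-z_4,\qquad z_1-z_2-z_3+z_4 .$$

*Invariance.* The proof of Lemma 2 of Mathieu et al. asserts that the vector of pairwise statistics has the same law under every $\sigma$. Consider all pairs of three standard Gaussian agents. Under the trivial split, the largest of the three statistics is always the sum of the other two. Under the second split the statistics are $|V_1+V_2|$, $|V_1+V_3|$ and $|V_2+V_3|$, where $V_l=X_{l,1,1}-X_{l,1,2}$. These three linear forms are linearly independent, so the same relation has probability zero.

*Monotonicity.* The proof of their Lemma 3 uses $B_k(\mathbf C)\ge B_k(\mathbf I)$ for $\mathbf I\subseteq\mathbf C$. This can fail for $k\ge2$, because the set of alive permutations depends on $\mathbf C$. Take $K=2$, $q_1=q_2=1/3$, and two disjoint comparisons with the following data.

| Comparison | Scores at interim 1 | Contrasts | Scores at interim 2 | Contrasts |
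|---|---|---|---|---|
| $j$ | $(1,-1,-1,1)$ | $(0,0,4)$ | $(4,0,0,-4)$ | $(8,8,0)$ |
| $j'$ | $(2,-2,2,-2)$ | $(0,8,0)$ | $(0,0,0,0)$ | $(0,0,0)$ |

Up to a global sign there are 18 sign patterns, so $B_2$ is the seventh largest value among the alive paths.

- For $\{j\}$, the third split exits at interim 1. The alive values are 8 (eight times) and 0 (four times), so $B_2=8$.
- For $\{j,j'\}$, the second split exits instead. The alive values are 12 (twice), 8 (four times), 4 (four times) and 0 (twice), so $B_2=4$.

### 5.3 Changing the group is not enough

Suppose that we use $\theta_k(\mathbf C)=b_k(\mathbf C)$. Take all pairs of four agents, with $N=2$, $K=1$ and $q_1=\alpha=0.05$. Let agents 1 and 2 have scores uniform on $\{-1,1\}$, and let the other two always score 0.

With probability $1/8$, the first two batches are $(1,1)$ and $(-1,-1)$ in some order. Comparison $(1,2)$ is then the unique maximizer, with value 4. A uniform permutation of the eight scores reaches 4 only if the two $1$'s share a batch and the two $-1$'s share a batch. This has probability $\frac17\cdot\frac15<0.05$. By (2), the true hypothesis $H_{(1,2)}$ is rejected, so $\mathrm{FWE}\ge1/8$.

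## 6 Conclusion and future works

The published guarantee for AdaStop holds for one comparison, and it can fail as soon as two comparisons share an agent. Permuting within connected components and maximizing the boundary over subsets restores it for every design.

We leave two questions open. The first is whether the published boundary gives strong control at level $\alpha$ for matchings when $K\ge2$. Theorem 3 gives only $(K+1)\alpha/2$ there. The second is whether the maximum in (5) has an upper bound that is cheap to compute and loses little power.

## References

- T. Burnett and T. Jaki (2024). Making all pairwise comparisons in multi-arm clinical trials without control treatment. arXiv:2410.20908.
- A. Cabassi, D. Pigoli, P. Secchi and P. A. Carter (2017). Permutation tests for the equality of covariance operators of functional data with applications to evolutionary biology. arXiv:1701.05870.
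- J. J. Goeman and A. Solari (2010). The sequential rejection principle of familywise error control. *Annals of Statistics* 38, 3782–3810.
- J. Hemerik and J. J. Goeman (2018). Exact testing with random permutations. *TEST* 27, 811–825.
- W. Hoeffding (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* 23, 169–192.
- R. Latała and D. Matlak (2017). Royen's proof of the Gaussian correlation inequality. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169, 265–275.
- R. Marcus, E. Peritz and K. R. Gabriel (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika* 63, 655–660.
- T. Mathieu, R. Della Vecchia, A. Shilova, M. Medeiros Centa, H. Kohler, O.-A. Maillard and P. Preux (2024). AdaStop: adaptive statistical testing for sound comparisons of Deep RL agents. *Transactions on Machine Learning Research*. arXiv:2306.10882.
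- C. R. Mehta, N. Patel, P. Senchaudhuri and A. Tsiatis (1994). Exact permutational tests for group sequential clinical trials. *Biometrics* 50, 1042–1053.
- D. A. Petrondas and K. R. Gabriel (1983). Multiple comparisons by rerandomization tests. *Journal of the American Statistical Association* 78, 949–957.
- J. P. Romano and M. Wolf (2005). Exact and approximate stepdown methods for multiple hypothesis testing. *Journal of the American Statistical Association* 100, 94–108.
- T. Royen (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics* 48, 139–145.
- L. K. Southworth, S. K. Kim and A. B. Owen (2009). Properties of balanced permutations. *Journal of Computational Biology* 16, 625–638.
- D.-I. Tang and N. L. Geller (1999). Closed testing procedures for group sequential clinical trials with multiple endpoints. *Biometrics* 55, 1188–1192.

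## A Index of notations

- $L$, $K$, $N$: numbers of agents, interims, and scores per batch.
- $\mathbf C_0$, $\mathbf C$, $\mathbf I$: all comparisons, undecided comparisons, and comparisons with a true hypothesis.
- $q_k$, $Q_k$: error budget of interim $k$, and cumulative budget.
- $\Lambda_k$: list of paths used at interim $k$.
- $M$: number of splits.
- $G_{\mathbf S}$, $b_k(\mathbf S)$: group and boundary attached to a set $\mathbf S$ of comparisons.
- $B_k$, $B_k^*$: published and corrected boundaries.

## B Proof of Theorem 1

We first show that the observed path is no more likely to exit than a permuted one. We then show that a false rejection forces the observed path of $\mathbf I$ to exit.

**Lemma 1.** *Let a finite group $G$ permute the entries of arrays, with $gX\overset d=X$ for all $g\in G$. Let $t$ be a measurable map from arrays to paths. Define $b_1,\dots,b_K$ by (1) from the paths $t(gX)$, listed as in Section 3.2.2. Then*
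$$\mathbb P\big(\exists k:\ t_k(X)>b_k\big)\le q_1+\dots+q_K .$$

*Proof.* Let $Z$ be a copy of $X$ and let $h$ be uniform on $G$, with $Z$, $h$ and $(g_2,\dots,g_m)$ independent. Since $hZ\overset d=X$, we may assume that $X=hZ$. Condition on $Z$ and fix $k$.

An exhaustive list equals $(t(gZ))_{g\in G}$ up to order, because $Gh=G$. So if $k\le k_0$, the numbers $b_1,\dots,b_k$ are constants, and $t(X)$ is a uniformly chosen entry of this list.

The sampled list is $(t(h_aZ))_{a\le m}$, where $h_1=h$ and $h_a=g_ah$ for $a\ge2$. The $h_a$ are i.i.d. uniform on $G$. If $k>k_0$, the numbers $b_1,\dots,b_k$ are symmetric functions of $h_1,\dots,h_m$. Hence all $m$ entries, including the first entry $t(X)$, have the same probability of exiting at $k$.

In both cases, the probability that $t(X)$ exits at $k$ is the expected fraction of $\Lambda_k$ that exits at $k$. By (3), this is at most $q_k$. A path that exceeds the boundary somewhere exits at the first such interim, so summing over $k$ proves the lemma. ∎

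*Proof of Theorem 1.* We may assume that $\mathbf I\neq\emptyset$. Agents in the same connected component of $\mathbf I$ have the same law, so $gX\overset d=X$ for all $g\in G_{\mathbf I}$.

Suppose that the first false rejection occurs at interim $k$, with current set $\mathbf C$. Then $\mathbf I\subseteq\mathbf C$, and the maximum defining $T_k^{\mathbf C}(X)$ is attained in $\mathbf I$. Hence
$$T_k^{\mathbf I}(X)=T_k^{\mathbf C}(X)>B_k^*(\mathbf C)\ge b_k(\mathbf I).$$
By Lemma 1, applied to $G_{\mathbf I}$ and $t_k=T_k^{\mathbf I}$, the probability that this holds for some $k$ is at most $Q_K\le\alpha$. ∎

## C Proof of Theorem 2

In both parts every hypothesis is true and $q_1\ge1/M$. By (2), a false rejection occurs whenever, at the first interim, the trivial split gives a strictly larger value in (4) than every other split. We consider only the first batches.

### C.1 Many agents

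The assumption $\alpha M\ge K$ forces $N\ge2$. Let $\delta=L^{-2/(2N+1)}$, so that
$$\delta\to0,\qquad L\delta^N\to\infty,\qquad L\delta^{N+1}\to0 .$$
For large $L$, let $P^{(L)}$ give mass $\delta$ to $1$, mass $\delta^N$ to $-1$, and the remaining mass to $0$. Each of the following events has probability tending to 1.

| Event | Probability of failure is at most |
|---|---|
| (a) The batch of agent 1 is all zeros. | $N(\delta+\delta^N)$ |
| (b) Some batch is all ones. | $(1-\delta^N)^L$ |
| (c) Some batch contains a $-1$. | $(1-\delta^N)^L$ |
| (d) No batch contains both a $-1$ and another nonzero score. | $LN^2\delta^N(\delta+\delta^N)$ |

Suppose that all four hold. A nontrivial split puts $r$ plus signs on the first batch of each pair and $N-r$ on the second, for some $1\le r\le N-1$. By (d), every batch either takes values in $\{0,1\}$ or has a single nonzero score, equal to $-1$. In either case, the signed sum of a first batch lies in $[-(N-r),\,r]$, and that of a second batch lies in $[-r,\,N-r]$.

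*All pairs.* Adding the two intervals shows that every nontrivial split gives at most $N$. By (b), (c) and (d), one batch has sum $N$ and another has sum $-1$. So the trivial split gives $N+1$.

*One against all.* By (a), agent 1 contributes 0, so every nontrivial split gives at most $N-1$. By (b), the trivial split gives $N$.

In both designs, a false rejection occurs with probability tending to 1. ∎

### C.2 Three Gaussian agents

This part uses the Gaussian correlation inequality (Royen, 2014; Latała and Matlak, 2017): if $\mu$ is a centered Gaussian measure on $\mathbb R^d$ and $A,A'$ are closed convex sets symmetric about the origin, then $\mu(A\cap A')\ge\mu(A)\mu(A')$.

Let $U_l$ and $V_l$ be the sum and the difference of the two scores of agent $l$. These six variables are i.i.d. $\mathcal N(0,2)$. The three splits give
$$R_0=\max_{l=2,3}|U_1-U_l|,\qquad R_+=\max_{l=2,3}|V_1+V_l|,\qquad R_-=\max_{l=2,3}|V_1-V_l|,$$
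with $R_0$ coming from the trivial split. All three have the same continuous distribution function $F$, and $R_0$ is independent of $(R_+,R_-)$.

Let $\Psi(s)=\mathbb P(R_+\le s,\ R_-\le s)$. The correlation inequality gives $\Psi\ge F^2$. This inequality is strict for all small $s>0$. Indeed, $F(s)^2=O(s^4)$, because $(U_1-U_2,U_1-U_3)$ has a bounded density, whereas for some $c>0$ and all $s\le1$,
$$\Psi(s)\ge\mathbb P\big(\max_l|V_l|\le s/2\big)\ge cs^3 .$$
Since $R_0$ falls in every interval $(0,s)$ with positive probability, and $F(R_0)$ is uniform on $[0,1]$,
$$\mathrm{FWE}\ge\mathbb P\big(R_0>\max(R_+,R_-)\big)=\mathbb E[\Psi(R_0)]>\mathbb E[F(R_0)^2]=\tfrac13 .\qquad∎$$

## D Proof of Theorem 3

*Part 1.* If $\mathbf I=\emptyset$ there is nothing to prove. Otherwise $\mathbf I=\mathbf C_0$ is a matching, and a first rejection at interim $k$ requires $T_k^{\mathbf I}(X)>B_k(\mathbf I)=b_k(\mathbf I)$. Lemma 1, applied to $D_{\mathbf I}$, gives $\mathrm{FWE}\le\alpha$.

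*Part 2.* Write $\mathbf I$ as a union of $\chi$ fixed matchings. Suppose that the first false rejection occurs at interim $k$, with current set $\mathbf C$, and that the rejected comparison lies in the matching $\mathbf S$. Then $\mathbf S\subseteq\mathbf C$ and
$$u:=T_k^{\mathbf S}(X)=T_k^{\mathbf C}(X)>B_k(\mathbf C)\ge0 .$$

Consider the paths (4) for $\mathbf C$, which form the same list at every interim. By (2), a fraction at most $q_k$ of them are alive at $k$ and have $t_k\ge u$. By (3), a fraction at most $q_1+\dots+q_{k-1}$ are not alive at $k$. So a fraction at most $Q_k$ have $t_k\ge u$. The same holds for the paths (4) for $\mathbf S$, which are no larger.

By (2), $T_k^{\mathbf S}(X)$ therefore exceeds the boundary of the one-interim test with group $D_{\mathbf S}$, statistic $T_k^{\mathbf S}$ and budget $Q_k$. For fixed $\mathbf S$ and $k$, Lemma 1 with paths of length one bounds the probability of this event by $Q_k$. A union bound gives
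$$\mathrm{FWE}\le\chi\sum_{k=1}^KQ_k\le\chi\,\frac{(K+1)\alpha}{2}.\qquad∎$$
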